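\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\spec}{spec}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}

\title{Positive Definite Kernels and $L_2$ Boosting: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Cornillon, Hengartner and
Matzner-L\o ber that identifies the kernels for which $L_2$ Boosting of the
Nadaraya-Watson smoother $S$ is stable. The spectrum of $S$ lies in $[0,1]$ if the
kernel is the Fourier transform of a positive finite measure. Otherwise, for small
bandwidths, $I-S$ has an eigenvalue above one with probability tending to one. We cut
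the sample into independent blocks and compute a single expectation. The proof uses
neither Bochner's theorem nor a law of large numbers, and it allows discontinuous
kernels. It also removes the condition on the design density and gives an exponential
rate.
\end{abstract}

\section{Introduction}

Nonparametric regression seeks to recover a smooth function $m$ from observations
\begin{equation}\label{eq:model}
Y_j=m(X_j)+\varepsilon_j,\qquad j=1,\ldots,n,
\end{equation}
whose errors are centered, have variance $\sigma^2$, and are independent of each other
and of the design. A linear smoother multiplies the vector $Y$ of responses by an
$n\times n$ matrix $S$ that depends on the design. The kernel smoother of
\citet{nadaraya} and \citet{watson} is a classical example.

A smoother that is too smooth leaves signal in its residuals. One can smooth these
residuals and add the result to the fit, as in the \textit{twicing} of \citet{tukey}.
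Repeating this step gives the $L_2$ Boosting algorithm (\citet{friedman,buhlmann}).
For kernel smoothers, the outcome depends on the kernel. \citet{marzio} showed that
positive definite kernels, such as the Gaussian, keep the spectrum of $S$ in $[0,1]$,
so that the iterates are stable. \citet[Theorem~3.2]{chm08} added the converse: for the
other kernels, a large random design makes the iterates diverge. This characterization
is the main theorem of their paper. It is restated for multivariate covariates in
\citet{chm14}, and \citet{chatla} illustrates it numerically.

The original proof of the converse, which is the only general one we know, exhibits a
negative quadratic form on the whole sample. It takes from Bochner's theorem a set of
frequencies where the transform of the kernel is negative, builds a test function with
spectrum in that set, and applies Parseval's identity. The test function is then
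truncated and divided by the design density. Two integrals are estimated to bound the
mean of the form, and the law of large numbers for $U$-statistics shows that the form
is close to its mean.

Our starting point is that this concentration is unnecessary. If a negative eigenvalue
has \textit{positive} probability for one sample size, then its probability tends to
one, because a large sample contains many independent samples of that size. It remains
only to rule out that every kernel matrix is almost surely positive semidefinite. An
almost sure statement lets us replace the design by a uniform one, and then a single
complex exponential serves as test vector.

The tools are classical. Averaging a quadratic form over its points, so that the
diagonal becomes negligible, goes back to \citet{riesz}; see the survey of
\citet{stewart}. The same separation of the diagonal, and the limit of small
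bandwidths, occur in \citet{chm08}. Testing against an exponential on a growing window
is a usual first step toward Bochner's theorem (e.g.\ \citet{cramer}), and independent
blocks were used for $U$-statistics by \citet{hoeffding}. Random principal submatrices
also serve to detect indefiniteness of a given matrix (\citet{bakshi,nenadov}). Our
contribution is the reduction above and the short proof that results from it.

Section 2 recalls how the spectrum of $I-S$ governs Boosting. Section 3 states the
theorem, explains the role of the bandwidth, and extends the converse to bandwidths
that shrink with $n$. Section 4 is a brief discussion. The proofs are in the Appendix.

\section{Bias correction and the spectrum}

Start from $\widehat m_1=SY$ and correct the fit recursively by
$\widehat m_{k+1}=\widehat m_k+S(Y-\widehat m_k)$. Each step multiplies the residuals
by $I-S$, so that, as in \citet{buhlmann},
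\begin{equation}\label{eq:boost}
\widehat m_k=[I-(I-S)^k]Y.
\end{equation}
If $S$ is diagonalizable with spectrum in $[0,1]$, this sequence converges. Suppose
instead that $I-S$ has an eigenvalue $\lambda>1$, with unit left eigenvector $a$. Then
\[
a^t\widehat m_k=(1-\lambda^k)\,a^tY.
\]
Hence $\|\widehat m_k\|\to\infty$ for every $Y$ outside a hyperplane, and the
conditional variance of $a^t\widehat m_k$ given the design is $\sigma^2(\lambda^k-1)^2$.

\section{Boosting kernel smoothers}

As in \citet{chm08}, a kernel is a symmetric probability density $K:\R\to[0,\infty)$.
We do not ask that it be continuous or bounded. Given a bandwidth $h>0$, the
{\bf Nadaraya-Watson smoother} is $S=D\KK_n$, where
\[
\KK_n=\Big[K\Big(\frac{X_j-X_l}{h}\Big)\Big]_{1\le j,l\le n}
\]
and $D$ is the diagonal matrix of the reciprocals of the row sums of $\KK_n$. We take
$K(0)>0$, only so that $D$ is always defined.

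The inverse Fourier-Stieltjes transform of $K$ is
\begin{equation}\label{eq:nu}
\nu(d\omega)=\frac{1}{2\pi}\widehat K(\omega)\,d\omega,
\qquad \widehat K(\omega)=\int K(u)\cos(\omega u)\,du.
\end{equation}
It is a positive finite measure when $\widehat K$ is nonnegative and integrable. In that
case Fourier inversion gives
\begin{equation}\label{eq:rep}
K(u)=\int e^{i\omega u}\,\nu(d\omega)
\end{equation}
for almost every $u$. As usual, $K$ is then understood to be the version of the density
for which \eqref{eq:rep} holds everywhere.

\begin{theorem}\label{kernel}
If $\nu$ is a positive finite measure, then $\spec(S)\subset[0,1]$ for every design and
every bandwidth.

Conversely, suppose that $\nu$ is not a positive finite measure, and let
$X_1,X_2,\ldots$ be independent with an arbitrary Lebesgue density $f$. Then there is
$h_0>0$ such that, for each $h\in(0,h_0)$,
\[
P\{\max\spec(I-S)>1\}\longrightarrow1\qquad\mbox{as }n\to\infty,
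\]
and the convergence is exponentially fast.
\end{theorem}

\noindent
{\bf Remark 1:} \citet{chm08} also assume that $f$ is bounded away from zero on a compact
set, and they give no rate. Their statement leaves the bandwidth implicit, and their
proof takes it fixed and sufficiently small. The example below shows that this
restriction on $h$ is necessary.

\medskip\noindent
{\bf Remark 2:} The proof applies as it stands to covariates in $\R^d$ with bandwidths
$h=(h_1,\ldots,h_d)$, the setting of \citet{chm14}. Multiply and divide vectors by $h$
coordinatewise, read $\omega u$ as an inner product and $h\to0$ as $\max_j h_j\to0$,
and replace the Jacobian $h$ by $h_1\cdots h_d$ and $2\pi$ by $(2\pi)^d$.

\medskip
{\bf Example with a uniform kernel smoother.}
Let $K=\frac12\mathbf 1_{[-1,1]}$, whose transform $\sin(\omega)/\omega$ changes sign,
and let the design be uniform on $[0,1]$. If $h\ge1$, all entries of $S$ equal $1/n$,
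and $\spec(I-S)\subset\{0,1\}$ for every $n$. If $h<1$, then with positive probability
$X_1<X_2<X_3$, both gaps are below $h$, and $X_3-X_1>h$. This is the configuration used
in \citet[Proposition~3.3]{chm08}, and it gives $v^t\KK_3v=-1/2$ for $v=(1,-1,1)^t$. By
inequality \eqref{eq:blocks} of the Appendix, the conclusion of the converse holds here
exactly when $h<1$.

\medskip
The bandwidth often decreases with the sample size. The next result, which is not
needed for Theorem \ref{kernel}, shows that the converse persists when $h\to0$ and
$nh\to\infty$.

\begin{proposition}\label{shrink}
Under the assumptions of the converse, there are positive constants $c_1,c_2,h_1$,
depending only on $K$ and $f$, such that for all $n$ and all $h\in(0,h_1)$,
\[
P\{\max\spec(I-S)\le1\}\le c_1e^{-c_2nh}.
\]
\end{proposition}

\section{Discussion}

The instability of boosted kernel smoothers comes from a dichotomy. For a given kernel,
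bandwidth and design density, either a negative eigenvalue of $S$ has probability zero
for every $n$, or its probability tends to one exponentially fast. The argument gives
the sign of the smallest eigenvalue, which is what the theorem asserts. It does not
estimate its size, and so does not say after how many iterations the divergence
becomes visible.

For a continuous kernel and a density that is positive on an interval, another route
suggests itself. One can take an indefinite finite configuration from Bochner's theorem
and wait for sample points to fall near a rescaled copy. That route leaves the harmonic
analysis to Bochner's theorem. It also fails for general discontinuous kernels, since
the configurations near an indefinite one need not be indefinite. Averaging over the
points avoids both problems.

\appendix
\section{Appendix}

{\bf Proof of Theorem \ref{kernel}.}
The matrix $S$ is similar to the symmetric matrix $D^{1/2}\KK_nD^{1/2}$. Its eigenvalues
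are therefore real, and they are all nonnegative if and only if $\KK_n$ is positive
semidefinite, written $\KK_n\succeq0$. They are at most one because $S$ is stochastic.
If $\nu$ is positive and finite, then \eqref{eq:rep} gives, for $v\in\R^n$,
\[
v^t\KK_nv=\int\Big|\sum_jv_je^{i\omega X_j/h}\Big|^2\nu(d\omega)\ge0,
\]
which proves the first part.

For the converse, put $p_n=P\{\KK_n\succeq0\}=P\{\max\spec(I-S)\le1\}$. The matrix
$\KK_n$ has $\lfloor n/r\rfloor$ disjoint diagonal blocks of size $r$. They are
independent copies of $\KK_r$, and they are all positive semidefinite if $\KK_n$ is.
Thus
\begin{equation}\label{eq:blocks}
p_n\le p_r^{\lfloor n/r\rfloor},
\end{equation}
and the conclusion holds at every bandwidth for which some $p_r<1$. So suppose that,
along a sequence of bandwidths $h\to0$, we have $p_r=1$ for all $r$. We show that $\nu$
is then positive and finite.

Choose a Borel set $C\subset\{f>0\}$ of Lebesgue measure $0<|C|<\infty$. Since $p_r=1$,
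we have $\KK_r\succeq0$ at almost every point of $C^r$, so we may take the $X_j$ uniform
on $C$. Then $(X_1-X_2)/h$ has density $u\mapsto h\,g(hu)$, where
\[
g(z)=\frac{|C\cap(C+z)|}{|C|^2}\le g(0)=\frac1{|C|}.
\]
The function $g$ is continuous, by continuity of translation in $L_1$. (When $C$ is an
interval, it is a triangular density.)

\textit{Positivity.} Fix $\omega$ and let $v_j=e^{i\omega X_j/h}$. A real positive
semidefinite matrix is also positive semidefinite on complex vectors, so
\begin{equation}\label{eq:mean}
0\le\E[\bar v^t\KK_rv]=rK(0)+r(r-1)\,h\int K(u)\cos(\omega u)\,g(hu)\,du.
\end{equation}
As $r$ is arbitrary, the integral is nonnegative. Letting $h\to0$ gives
$\widehat K(\omega)\ge0$ by dominated convergence.

\textit{Finiteness.} Since $\KK_2\succeq0$ almost surely, $K(u)\le K(0)$ for almost every
$u$ with $g(hu)>0$. Letting $h\to0$ shows that $K\le K(0)$ almost everywhere. We finish
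as in \citet[Section XV.3]{feller}. If $\phi_s$ is the $N(0,s^2)$ density, Fubini's
theorem gives
\[
\int e^{-s^2\omega^2/2}\,\nu(d\omega)=\int K(u)\phi_s(u)\,du\le K(0).
\]
Letting $s\to0$ yields $\nu(\R)\le K(0)$ by monotone convergence. \qed

\bigskip\noindent
{\bf Proof of Proposition \ref{shrink}.}
By Theorem \ref{kernel} for the uniform design on $[0,1]$, there are a bandwidth $b$ and
a size $r$ for which $\KK_r\succeq0$ has probability $q<1$. By scaling, this probability
is also $q$ for bandwidth $h$ and the uniform design on any interval of length $h/b$.
Fix $\rho\in(0,1)$ with $\rho^r>q$.

Choose $\delta>0$ such that $\{f\ge\delta\}$ has positive measure, and let $x_0$ be a
Lebesgue density point of this set. Put $J=[x_0,x_0+h/b]$ and $C=J\cap\{f\ge\delta\}$.
Then $\theta=|C|/|J|\to1$ as $h\to0$, so there is $h_1>0$ such that $\theta\ge1/2$ and
$q\theta^{-r}\le\rho^r$ for $h<h_1$. An $r$-sample that is uniform on $C$ is an
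$r$-sample uniform on $J$, conditioned on an event of probability $\theta^r$. Its kernel
matrix is therefore positive semidefinite with probability at most $\rho^r$.

Since $f\ge\delta\mathbf 1_C$, the density $f$ is a mixture that gives weight
$w=\delta|C|\ge\delta h/(2b)$ to the uniform law on $C$. The number $N$ of observations
drawn from this component is binomial with parameters $n$ and $w$. Condition on which
observations these are, and split them into blocks as in \eqref{eq:blocks}. We obtain
\[
p_n\le\E\big[\rho^{\,r\lfloor N/r\rfloor}\big]\le\rho^{-r}\,\E[\rho^N]
=\rho^{-r}\big(1-(1-\rho)w\big)^n
\le\rho^{-r}\exp\Big(-\frac{(1-\rho)\delta}{2b}\,nh\Big),
\]
as claimed. \qed

\begin{thebibliography}{99}

\bibitem[Bakshi et~al.(2020)]{bakshi}
A.~Bakshi, N.~Chepurko and R.~Jayaram. Testing positive semi-definiteness via random
submatrices. In \textit{61st IEEE Symposium on Foundations of Computer Science}, 2020.

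\bibitem[B\"uhlmann and Yu(2003)]{buhlmann}
P.~B\"uhlmann and B.~Yu. Boosting with the $L_2$ loss: regression and classification.
\textit{J. Amer. Statist. Assoc.}, 98:324--339, 2003.

\bibitem[Chatla(2022)]{chatla}
S.~B. Chatla. A new kernel regression approach for robustified $L_2$ boosting.
arXiv:2209.07091, 2022.

\bibitem[Cornillon et~al.(2008)]{chm08}
P.-A. Cornillon, N.~Hengartner and E.~Matzner-L\o ber. Recursive bias estimation and
$L_2$ boosting. arXiv:0801.4629, 2008.

\bibitem[Cornillon et~al.(2014)]{chm14}
P.-A. Cornillon, N.~Hengartner and E.~Matzner-L\o ber. Recursive bias estimation for
multivariate regression smoothers. \textit{ESAIM Probab. Stat.}, 18:483--502, 2014.
See Theorem~3 of arXiv:1105.3430.

\bibitem[Cram\'er(1939)]{cramer}
H.~Cram\'er. On the representation of a function by certain Fourier integrals.
\textit{Trans. Amer. Math. Soc.}, 46:191--201, 1939.

\bibitem[Di~Marzio and Taylor(2008)]{marzio}
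M.~Di~Marzio and C.~C. Taylor. On boosting kernel regression.
\textit{J. Statist. Plann. Inference}, 138:2483--2498, 2008.

\bibitem[Feller(1971)]{feller}
W.~Feller. \textit{An Introduction to Probability Theory and Its Applications},
volume~II. Wiley, second edition, 1971.

\bibitem[Friedman(2001)]{friedman}
J.~H. Friedman. Greedy function approximation: a gradient boosting machine.
\textit{Ann. Statist.}, 29:1189--1232, 2001.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\textit{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Nadaraya(1964)]{nadaraya}
E.~A. Nadaraya. On estimating regression. \textit{Theory Probab. Appl.}, 9:141--142, 1964.

\bibitem[Nenadov and Verlinde(2026)]{nenadov}
R.~Nenadov and L.~Verlinde. Positive semidefiniteness of random submatrices.
arXiv:2611.25662, 2026.

\bibitem[Riesz(1933)]{riesz}
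F.~Riesz. \"Uber S\"atze von Stone und Bochner. \textit{Acta Sci. Math. (Szeged)},
6:184--198, 1933.

\bibitem[Stewart(1976)]{stewart}
J.~Stewart. Positive definite functions and generalizations, an historical survey.
\textit{Rocky Mountain J. Math.}, 6:409--434, 1976.

\bibitem[Tukey(1977)]{tukey}
J.~W. Tukey. \textit{Exploratory Data Analysis}. Addison-Wesley, 1977.

\bibitem[Watson(1964)]{watson}
G.~S. Watson. Smooth regression analysis. \textit{Sankhy\=a Ser. A}, 26:359--372, 1964.

\end{thebibliography}
\end{document}
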